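# Adversarially Robust Transfer Requires Exponentially Many Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many source tasks are needed to transfer adversarial robustness through a shared $k$-dimensional representation with linear heads. When the tasks share an input distribution, $\tilde O(k^3/\varepsilon^2)$ tasks suffice for standard excess risk $\varepsilon$, however rich the representation class is. For robust excess risk $\varepsilon$, Lipschitz losses and $k\ge6$, we show that the minimax number of tasks is $(\Theta(1)/\varepsilon)^{(k-1)/2}$, up to a factor $\log^3(1/\varepsilon)$. The lower bound holds for $\ell_\infty$ attacks and for every learner, including one that selects its source tasks, knows their distributions exactly, and outputs an arbitrary predictor. Two-stage adversarial training attains the upper bound without any diversity assumption. For the zero-one loss at small constant accuracy, the answer is $2^{\Theta(k)}$ tasks.

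## 1 Introduction

Adversarial training is expensive, and many tasks have too few labels to support it. It is therefore attractive to train one robust representation on several source tasks and to fit only a linear head on each new task.

Watkins, Nguyen-Tang, Ullah and Arora [1] gave a general analysis of this procedure. Take $t$ source tasks with $n$ samples each, $m$ target samples, a class $\mathcal H$ of representations from $\mathbb R^d$ to $\mathbb R^k$, and a class $\mathcal F$ of heads. Writing $\mathsf C(\cdot)$ for the complexity of a class, their bound on the excess robust risk is

$$\tilde O\left(\frac1\nu\sqrt{\frac{d\,\mathsf C(\mathcal F)}{n}+\frac{d\,\mathsf C(\mathcal H)}{nt}}+\sqrt{\frac{k\,\mathsf C(\mathcal F)}{m}}\right)+\varepsilon .$$

The parameters $\nu$ and $\varepsilon$ come from an assumption, *robust task diversity*, which says that a representation with small robust risk on the sources also serves the target. For standard regression with linear heads, the corresponding assumption follows from having $k$ well-conditioned source heads [2, 3]. The cost of the robust assumption was not known, and [1] asks how the source tasks should be selected.

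We study the question behind both issues: *how many source tasks does it take for robustness to transfer?* Even with unlimited data for each source, the minimax excess risk over representation classes satisfies

$$c\,t^{-2/(k-1)}\ \le\ \text{excess robust transfer risk}\ \le\ C\left(\frac{\log^3(ekt)}{t}\right)^{2/(k-1)}+\tilde O\Big(\sqrt{k/m}\Big).$$

Here $k\ge6$, and $c,C$ do not depend on $k$. In particular, $2^k$ source tasks can leave a constant excess risk, already in input dimension $O(k)$. Without an adversary, the same model has rate $\tilde O(\sqrt{k^3/t})$ in the number of tasks. Our contributions are the following.

1. We prove the lower bound for all learners, in well-specified regression under $\ell_\infty$ attacks (Theorem 2).
2. We show that two-stage adversarial training on randomly chosen sources attains it up to logarithms, with no diversity assumption (Theorem 1).
3. We deduce that no selection rule guarantees robust task diversity with fewer than exponentially many tasks (Corollary 2). In the minimax sense, random selection is nearly optimal.
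4. We prove that $2^{\Theta(k)}$ tasks are necessary and sufficient for the zero-one loss at small constant accuracy (Theorems 3 and 4).

### 1.1 Main difficulties and techniques

- Without an attack, a representation assigns a point of $\mathbb R^k$ to each input. Under attack it effectively assigns a convex body, the convex hull of the features of all perturbations. We reduce generalization across tasks to the entropy of a single convex body. This removes both $\mathcal H$ and $d$ from the number of tasks.
- A convex body can be altered independently in exponentially many directions. That alone gives no lower bound against an improper learner, which could simply be constant on each attack set. We therefore make the attack sets touch. Their contact graph is a union of exponentially many matchings, and each head makes exactly one matching critical.
- The benchmark gains only a small amount from these alterations, so an improper learner must not gain anything elsewhere. We choose the label noise so that the forces at each critical contact balance exactly on average over what the learner cannot see.

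### 1.2 Prior work

**Adversarial transfer.** The closest work is [1], whose algorithm and diversity condition we use. Deng et al. [4] analyze linear representations, and Nern et al. [5] bound the robustness of a linear head by that of its representation. Kumano [6] proves robust in-context transfer for Gaussian mixtures. We know of no earlier exponential separation between robust and standard transfer in the number of tasks.

**Task complexity.** Generalization to new tasks is studied in [7, 8], with bounds that depend on the representation class. Aliakbarpour et al. [9] study linear representations without an adversary. Their upper bound on the number of tasks is exponential in $k$ with $k+2$ samples per task, and polynomial with more samples. Our lower bound persists with infinitely many samples per source.

**The price of robustness.** Robustness can require more samples for particular distributions [10]. For distribution-free binary classification, however, Montasser [11] and Hanneke and Shaeiri [12] recently showed that it costs an improper learner only a constant factor in samples. Our results show that the cost in tasks behaves very differently.

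**Techniques.** The entropy of convex bodies is due to Dudley [13] and Bronshtein [14]. We reprove it to control the dependence on $k$. Using strict convexity to keep matchings from interfering follows the constructions of Behrend and of Ruzsa and Szemerédi [15]. Encoding constraints in $\ell_\infty$-short lattice vectors goes back to [16], and bounding robust risk by transporting examples to common points appears in [17]. Theorem 4 combines [11, 12] with the enumeration idea of [18].

## 2 Problem setup and preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the unit ball of $\mathbb R^k$, and $c,C$ are positive absolute constants that may change between occurrences. We make the usual measurability assumptions and assume that the minimizers in our algorithms exist.

**Instances.** An instance consists of a domain $\mathcal X\subseteq\mathbb R^d$, nonempty attack sets $\mathcal A(x)\subseteq\mathcal X$, a class $\mathcal H$ of maps $\mathcal X\to\mathbb R^k$, and a pool of tasks $P_1,\dots,P_T$ with $T\ge2t$. As in [1, 2], all tasks have the same input marginal $\pi$. The robust risk of a predictor $g$ on task $j$ is

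$$R_j(g)=\mathbb E_{(x,y)\sim P_j}\ \sup_{z\in\mathcal A(x)}\ell(g(z),y).$$

We write $R_j(w,h)$ when $g=\langle w,h(\cdot)\rangle$, and $\hat R_j$ for its empirical version. Put $R_j^*(h)=\inf_{w\in\mathbb B}R_j(w,h)$.

**Learners.** A learner selects a set $S$ of $t$ source tasks, possibly adaptively, and receives $n$ samples from each. When $n=\infty$ it receives their distributions. The target $J$ is uniform among the remaining tasks. After seeing $m$ target samples, the learner outputs any predictor $\hat g$. Its excess robust transfer risk is

$$\mathcal E=\sup_{h\in\mathcal H}\ \mathbb E\big[R_J(\hat g)-R_J^*(h)\big].$$

Appendix A treats tasks drawn independently from an environment.

**Algorithm 1** (Two-stage adversarial training [1], with random sources). Choose $S$ uniformly at random.

- *Stage 1.* Minimize $\sum_{j\in S}\hat R_j(w_j,h)$ over $w_j\in\mathbb B$ and $h\in\mathcal H$, obtaining $\hat h$.
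- *Stage 2.* Minimize $\hat R_J(w,\hat h)$ over $w\in\mathbb B$.

**Definition 1** (Robust task diversity [1]). Given true heads $w_j^*$ and a true representation $h^*$, the set $S$ is $(\nu,\varepsilon)$-diverse over task $J$ if every $h\in\mathcal H$ satisfies

$$R_J^*(h)-R_J(w_J^*,h^*)\le\frac1{\nu t}\sum_{j\in S}\big(R_j^*(h)-R_j(w_j^*,h^*)\big)+\varepsilon .$$

**Complexities.** For a real-valued class $\mathcal Q$, let $\mathfrak R_s(\mathcal Q)$ be the supremum over $z_1,\dots,z_s$ of $\mathbb E\sup_{f\in\mathcal Q}\frac1s\sum_i\chi_if(z_i)$, where the $\chi_i$ are independent uniform signs. Let $\mathrm{fat}(\mathcal Q,\gamma)$ be its fat-shattering dimension, and let $\mathcal N_\infty(\mathcal Q,\eta,Z)$ be its sup-norm covering number on $Z$.

**Assumption 1** (Loss). The function $\ell(\cdot,y)$ is $[0,1]$-valued, $1$-Lipschitz and quasiconvex for every $y$.

**Assumption 2** (Features). There is $D\ge1$ such that every $h\in\mathcal H$ has $\mathbb E_\pi\|h(x)\|\le D$. Moreover, $\|h(z)-h(x)\|\le1$ for $\pi$-almost every $x$ and all $z\in\mathcal A(x)$.

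Assumption 1 covers the ramp loss and the truncated squared loss $\min\{(\hat y-y)^2,1/4\}$. The second part of Assumption 2 is a normalization for Lipschitz representations under bounded attacks.

## 3 The task complexity of robust transfer

### 3.1 Lipschitz losses

The error due to finite source samples is

$$\Delta_n=\mathbb E\sup_{h,(w_j)}\ \frac1t\sum_{j\in S}\big(R_j(w_j,h)-\hat R_j(w_j,h)\big).$$

It is at most twice the adversarial multi-task Rademacher complexity bounded in [1, Theorem 3], and it is zero for $n=\infty$.

**Theorem 1.** *Let $k\ge6$. Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\mathcal E\le C\left(\frac{\log^3(eDt)}{t}\right)^{2/(k-1)}+\Delta_n+C\sqrt{\frac{k\log(eDm)}{m}} .$$

*If $\mathcal A(x)=\{x\}$ for all $x$, the first term can be replaced by $C\sqrt{k^3\log^5(eDt)/t}$.*

**Proof Sketch 1.** The tasks share a marginal, so the supremum over representations can be moved inside the integral over inputs. At a fixed input, only one point and one convex body remain to be chosen. See Appendix C.1.

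Our main result is that the first term cannot be avoided.

**Theorem 2.** *Let $\ell(\hat y,y)=\phi(|\hat y-y|)$, where $\phi$ is nondecreasing and $\phi(u)=u^2$ for $u\le1/4$. For all $k\ge2$ and $t,m\ge1$, there is a finite family of instances with a common $\ell_\infty$ attack in dimension $d\le Ck\,t^{1/(k-1)}$, a common marginal, a common finite class $\mathcal H$ and common heads $w_j^*\in\mathbb B$, such that the following hold.*

*(a) Assumption 2 holds with $D=k$. On the support of $\pi$, all members of $\mathcal H$ equal one linear map. Each instance has an $h^*\in\mathcal H$ such that task $j$ has labels $y=\langle w_j^*,h^*(x)\rangle+\xi$, with $\mathbb E[\xi\mid x]=0$ and $|\xi|\le1/10$.*

*(b) For every learner, even with $n=\infty$, some instance in the family has*

$$\mathcal E\ \ge\ \mathbb E\big[R_J(\hat g)-R_J(w_J^*,h^*)\big]\ \ge\ c\,t^{-2/(k-1)} .$$

Every representation in this class is optimal for the standard risk of every task. The difficulty is caused entirely by the adversary.

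**Proof Sketch 2.** Two attack sets that touch must share a prediction at their contact. The best shared prediction leans toward the input with noisier labels. One representation can lean correctly for exponentially many tasks at once, but the correct directions for one task say nothing about those for another. See Section 4 and Appendix C.3.

Fix the truncated squared loss and $D=k$. Let $t^*(k,\varepsilon)$ be the least $t\ge1$ such that, for $n=\infty$ and some finite $m$, some learner has $\mathcal E\le\varepsilon$ on every instance satisfying Assumption 2.

**Corollary 1.** *For $k\ge6$ and $0<\varepsilon<1$,*

$$(c/\varepsilon)^{(k-1)/2}\ \le\ t^*(k,\varepsilon)\ \le\ (C/\varepsilon)^{(k-1)/2}\log^3(e/\varepsilon).$$

*Algorithm 1 attains the upper bound with $m=\tilde O(k/\varepsilon^2)$. Without an attack, it needs only $\tilde O(k^3/\varepsilon^2)$ tasks.*

**Corollary 2.** *Let $k\ge2$, and use the truncated squared loss. For every rule that selects $t$ sources, there is an instance as in Theorem 2(a) with the following property. If $S$ is $(\nu,\varepsilon_{S,J})$-diverse over $J$, for any $\nu>0$, then $\mathbb E\,\varepsilon_{S,J}\ge c\,t^{-2/(k-1)}$.*

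### 3.2 The zero-one loss

Now let the labels be $\pm1$, let the heads be $\operatorname{sign}\langle w,\cdot\rangle$, and let $\ell$ be the zero-one loss. The lower bound holds even when the tasks are perfectly compatible.

**Theorem 3.** *For all $k\ge2$ and $t,m\ge1$, there is a finite family of instances with a common $\ell_\infty$ attack in dimension $d\le Ck\,t^{1/(k-1)}$, a common marginal and a common finite class $\mathcal H$, such that the following hold.*

*(a) All tasks have the same Bayes classifier for the standard risk. In each instance a single $h^*\in\mathcal H$, with suitable heads, minimizes the robust risk of every task among all classifiers.*

*(b) Every learner, even with $n=\infty$, has $\mathcal E\ge c\,t^{-2/(k-1)}$ on some instance in the family.*

**Theorem 4.** *Let $0<\varepsilon<1$ and $n=\infty$. There is a learner with $\mathcal E\le\varepsilon$ for every attack, class $\mathcal H$ and pool, provided that $t\ge2^{Ck/\varepsilon}$ and $m\ge Ck/\varepsilon^3$.*

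The proofs are in Appendix C.4. Together they give task complexity $2^{\Theta(k)}$ at every sufficiently small fixed accuracy.

## 4 A packing of attack sets

Both lower bounds use the same geometry. Put

$$q=k-1,\qquad L=\lceil10(2t)^{1/q}\rceil,\qquad \delta=\frac1{4L^2}.$$

Then $c\,t^{-2/q}\le\delta\le1/400$. For $a\in[L]^q$, define

$$\theta_a=\frac{a}{L\sqrt q},\qquad w_a=(\theta_a,1),\qquad c_a=\big(\theta_a,\,1-\tfrac12\|\theta_a\|^2\big),\qquad r_a=\langle w_a,c_a\rangle .$$

We have $\|w_a\|\le2$, $\|c_a\|\le3/2$ and $r_a\in[1,3/2]$. Also $\langle w_a,e_k\rangle=1$, where $e_k$ is the last basis vector of $\mathbb R^k$.

Encode $a$ by $s_a\in\{\pm1\}^{1+qL}$, with $(s_a)_0=1$ and $(s_a)_{i,l}=2\cdot\mathbf 1[a_i=l]-1$. For any $s\in\mathbb R^{1+qL}$, put $\tilde s_{i,l}=(s_{i,l}+s_0)/2$. The linear map

$$(Gs)_i=\frac{\sum_l l\,\tilde s_{i,l}}{L\sqrt q}\quad(i\le q),\qquad (Gs)_k=s_0-\frac{\sum_{i,l}l^2\,\tilde s_{i,l}}{2L^2q}$$

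satisfies $Gs_a=c_a$.

**Lemma 1.** *There is a set $\Theta\subseteq[L]^q$ with $|\Theta|\ge(L/10)^q\ge2t$ such that:*

*(i) $\frac12\le\langle w_a,c_b\rangle\le r_a-2\delta$ for distinct $a,b\in\Theta$;*

*(ii) the only nonzero vectors of sup-norm at most $1$ in the lattice $\Lambda=\sum_{a\in\Theta}\mathbb Zs_a$ are the $\pm s_a$ with $a\in\Theta$.*

The proof is in Appendix C.2. The pool of tasks will be indexed by $\Theta$.

**Inputs.** Let $d=1+qL+k$, and define the layers

$$V_i=\{(2v,4o):\ v\in\Lambda,\ v_0=i,\ o\in\mathbb Z^k\}.$$

The domain will be the union of the closed unit $\ell_\infty$ balls around the support of $\pi$. The attack on a support point is its whole ball.

Write $\bar s_a=(s_a,0)$. By Lemma 1(ii), the balls around two distinct points of the layers meet only if those points are $x$ and $x+2\bar s_a$ for some $a\in\Theta$. In that case the intersection is $x+\{s_a\}\times[-1,1]^k$. We call $x+\bar s_a$ their *contact*.

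**Features and weights.** Let $\Gamma$ be the diagonal matrix whose first $q$ entries are $2/(L\sqrt q)$ and whose last entry is $\delta/q$. Then $2c_a\in\Gamma\mathbb Z^k$. Define $B(z,z')=Gz+\Gamma z'/4$, so that $B\bar s_a=c_a$. For parameters $\kappa>0$ and $0<\kappa'\le1/10$, give $x=(2v,4o)$ the weight

$$\rho(x)=\exp\big(-\kappa'\|v\|_\infty-\kappa\|Bx\|_1\big).$$

The map $x\mapsto(v,Bx)$ is a bijection from $V_i$ onto $\{v\in\Lambda:v_0=i\}\times\Gamma\mathbb Z^k$. Under the normalized weights on any layer, $Bx$ is therefore independent of $v$ and has the product law $\psi(p)\propto e^{-\kappa\|p\|_1}$. A coordinate with grid spacing $\beta$ has mean zero and variance

$$\frac{\beta^2}{2\sinh^2(\kappa\beta/2)}\le\frac2{\kappa^2}.\tag{1}$$

The set $\{v\in\Lambda:v_0=0\}$ is infinite. Hence the largest normalized weight tends to zero as $\kappa'\to0$.

**Representations.** Given values of $h$ at the centers and contacts of the layers in use, extend it to the ball around $x$ by

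$$h\big(x+(u,u')\big)=h(x)+\sum_s\big(\min_i s_iu_i\big)_+\big(h(x+\bar s)-h(x)\big).\tag{2}$$

The sum is over those $s=\pm s_a$ for which $x+\bar s$ is a contact, where $\bar s=(s,0)$. At most one coefficient is nonzero, and it equals $1$ when $u=s$. Thus the definitions agree where balls meet. The image of each ball is the union of the segments joining its center value to its contact values.

**Hidden signs.** An instance will be indexed by signs $\sigma_{a,x}\in\{\pm1\}$ for finitely many pairs $(a,x)\in\Theta\times V_0$. We put $\sigma_{a,x}=0$ for all other pairs. The sign $\sigma_{a,x}$ affects only the labels of task $a$, and only at $x$ or $x+2\bar s_a$.

Draw the signs independently and uniformly. The source distributions, however adaptively selected, reveal nothing about the signs of other tasks. The target inputs have law $\pi$ regardless of the signs. Consequently:

> $(\ast)$ Given $J$, the learner's randomness and everything it observes, all but at most $m$ of the nonzero signs $\sigma_{J,x}$ are still uniform.

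## 5 Conclusion

With a shared marginal and linear heads, polynomially many tasks suffice for standard transfer, and the complexity of the representation class can be paid for entirely in samples. For robust transfer this takes exponentially many tasks, whatever the algorithm.

Our bounds are worst-case over $\mathcal H$, and the hard classes are necessarily large, since $O(\log|\mathcal H|/\varepsilon^2)$ tasks suffice for a finite class. The hard instances also have nonzero optimal robust risk. We have not determined the sharp rate for $k\le5$, or the sharp dependence on $\varepsilon$ for the zero-one loss.

## References

[1] A. Watkins, T. Nguyen-Tang, E. Ullah, R. Arora. Adversarially robust multi-task representation learning. NeurIPS, 2024.

[2] N. Tripuraneni, M. Jordan, C. Jin. On the theory of transfer learning: The importance of task diversity. NeurIPS, 2020.

[3] S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. ICLR, 2021.

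[4] Z. Deng, L. Zhang, K. Vodrahalli, K. Kawaguchi, J. Zou. Adversarial training helps transfer learning via better representations. NeurIPS, 2021.

[5] L. Nern, H. Raj, M. Georgi, Y. Sharma. On transfer of adversarial robustness from pretraining to downstream tasks. NeurIPS, 2023.

[6] S. Kumano. Adversarially trained linear transformers are optimal robust in-context learners for Gaussian mixtures. arXiv:2610.07754, 2026.

[7] J. Baxter. A model of inductive bias learning. JAIR, 2000.

[8] A. Maurer, M. Pontil, B. Romera-Paredes. The benefit of multitask representation learning. JMLR, 2016.

[9] M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, J. Ullman. Metalearning with very few samples per task. COLT, 2024.

[10] L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar, A. Mądry. Adversarially robust generalization requires more data. NeurIPS, 2018.

[11] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

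[12] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[13] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, 1974.

[14] E. Bronshtein. ε-entropy of convex sets and functions. Siberian Math. J., 1976.

[15] I. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. Colloq. Math. Soc. János Bolyai 18, 1978.

[16] P. van Emde Boas. Another NP-complete partition problem and the complexity of computing short vectors in a lattice. Technical report, University of Amsterdam, 1981.

[17] A. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.

[18] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT, 2022.

[19] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.

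[20] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. JACM, 1997.

## A Remarks about the model

**Independent tasks.** The upper bounds apply when sources and target are drawn independently from an environment, because the pool itself can be drawn that way.

For the lower bounds, take the uniform environment on $\Theta$. The target repeats a source with probability at most $t/|\Theta|$. In Theorem 3 the excess is never negative, so the bound loses only a factor of two. In Theorem 2 with a loss bounded by $1$, repeats cost at most $t/|\Theta|$. Taking $L$ of order $\varepsilon^{-1/2}$ shows that $c\varepsilon(c/\varepsilon)^{(k-1)/2}$ tasks remain necessary for small $\varepsilon$.

**Label noise.** The noise level in Theorem 2 depends on the input and the task. Some such uncertainty is needed, since a learner that knew the marginal, the regression function and the noise law would know the target distribution.

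In [1], the label law is a function of $\langle w_j^*,h^*(x)\rangle$. Our instances can be put in that form. Perturb the features at the support points by arbitrarily small generic vectors, and shift the labels accordingly. The countably many values $\langle w_j^*,h^*(x)\rangle$ become distinct, while for a Lipschitz loss all risks change arbitrarily little. The resulting label kernel is irregular and unknown to the learner.

## B Lemmas

We use three results from prior work.

**Lemma 2** (Dudley's integral, see [19]). *Let $\mathcal Q$ be $[-1,1]$-valued, and suppose $\log\mathcal N_\infty(\mathcal Q,\eta,Z)\le H(\eta)$ for all $|Z|\le s$ and $\eta\in[\alpha,1]$. Then*

$$\mathfrak R_s(\mathcal Q)\le4\alpha+\frac{12}{\sqrt s}\int_\alpha^1\sqrt{H(\eta)}\,d\eta .$$

**Lemma 3** ([20]). *For a $[0,1]$-valued class $\mathcal Q$, a finite set $Z$ and $0<\eta<1$,*

$$\log\mathcal N_\infty(\mathcal Q,\eta,Z)\le C\big(1+\mathrm{fat}(\mathcal Q,\eta/4)\big)\log^2(2|Z|/\eta).$$

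**Lemma 4** ([12], realizable leave-one-out bound; see also [11]). *For every binary class of VC dimension at most $k$ and every attack, there is a deterministic learner whose expected robust error, given $N\ge0$ samples from a robustly realizable distribution, is at most $Ck/(N+1)$.*

## C Proofs

### C.1 The upper bound for Lipschitz losses

**Lemma 5.** *For a class $\mathcal Q$ of functions $[T]\to[0,1]$ and a uniform $t$-subset $S$,*

$$\mathbb E\sup_{f\in\mathcal Q}\Big(\frac1{T-t}\sum_{j\notin S}f(j)-\frac1t\sum_{j\in S}f(j)\Big)\le2\,\mathfrak R_t(\mathcal Q).$$

*Proof.* Let $S'$ be a uniform $t$-subset of the complement of $S$. By Jensen's inequality, we may replace the first average by the average over $S'$. Order both sets randomly. Swapping their $i$-th elements preserves the joint law, so we may multiply each paired difference by an independent sign. Splitting the supremum finishes the proof. ∎

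Let $\mathcal K$ be the family of nonempty compact convex subsets of $\mathbb B$, with the Hausdorff metric $d_H$.

**Lemma 6.** *For $k\ge2$ and $0<\eta\le1$, the family $\mathcal K$ has an $\eta$-cover of log-cardinality at most $(C/\eta)^{(k-1)/2}$.*

*Proof.* Let $Z_\eta$ be a maximal $\sqrt\eta$-separated subset of the sphere of radius $2$. Comparing volumes in a shell gives $|Z_\eta|\le2k(5/\sqrt\eta)^{k-1}$. We claim that

$$d_H(K,K')\le\max_{z\in Z_\eta}\big|\operatorname{dist}(z,K)-\operatorname{dist}(z,K')\big|+\eta/2.\tag{3}$$

After possibly exchanging $K$ and $K'$, there are a unit vector $u$ and $p\in K$ with

$$\langle u,p\rangle-\max_{p'\in K'}\langle u,p'\rangle=d_H(K,K').$$

Choose $s\ge1$ with $\|p+su\|=2$, and then $z=p+su+v\in Z_\eta$ with $\|v\|^2\le\eta$. We have

$$\operatorname{dist}(z,K')\ge d_H(K,K')+s+\langle u,v\rangle,\qquad \operatorname{dist}(z,K)\le\|su+v\|\le s+\langle u,v\rangle+\frac{\eta}{2s}.$$

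Subtracting proves (3).

On a subfamily of diameter at most $2\eta$, each function $\operatorname{dist}(z,\cdot)$ ranges over an interval of length at most $2\eta$. Cut each such interval into four equal parts. By (3), this splits the subfamily into at most $4^{|Z_\eta|}$ parts of diameter at most $\eta$.

Start from $\mathcal K$, which has diameter $2$, and repeat at the scales $1,\frac12,\frac14,\dots$ down to the desired one. The bounds on $|Z_\eta|$ form a geometric series, which gives the result. ∎

For $k\ge6$ and $A,\alpha>0$, we will use

$$\int_\alpha^\infty(A/\eta)^{(k-1)/4}\,d\eta\le4\alpha\,(A/\alpha)^{(k-1)/4}.\tag{4}$$

Let $\mathcal G=\{(j,w)\mapsto R_j(w,h):h\in\mathcal H\}$, a class on $[T]\times\mathbb B$.

**Lemma 7.** *In the setting of Theorem 1, for $0<\gamma\le1$,*

$$\mathrm{fat}(\mathcal G,\gamma)\le(C/\gamma)^{(k-1)/2}+Ck\gamma^{-2}\log(eD/\gamma).$$

*Without an attack, the first term can be omitted.*

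*Proof.* Suppose $(j_i,w_i)_{i\le s}$ is $\gamma$-shattered. Then

$$\gamma\le\mathbb E\sup_h\frac1s\sum_i\chi_iR_{j_i}(w_i,h).$$

For $p\in\mathbb R^k$ and $K\in\mathcal K$, set

$$\Phi_{x,i}(p,K)=\mathbb E_{y\sim P_{j_i}(\cdot\mid x)}\ \max_{u\in K}\ell(\langle w_i,p+u\rangle,y).$$

Let $K_{h,x}\in\mathcal K$ be the closed convex hull of $h(\mathcal A(x))-h(x)$. A continuous quasiconvex function has the same supremum on a set and on its closed convex hull. Therefore

$$R_{j_i}(w_i,h)=\int\Phi_{x,i}\big(h(x),K_{h,x}\big)\,d\pi(x).$$

For each $h$, Markov's inequality gives $\pi\{\|h(x)\|>2D/\gamma\}\le\gamma/2$. Moving the supremum inside the integral, we obtain

$$\frac\gamma2\le\int\mathbb E\sup_{\|p\|\le2D/\gamma,\ K\in\mathcal K}\Big|\frac1s\sum_i\chi_i\Phi_{x,i}(p,K)\Big|\,d\pi(x).$$

Each $\Phi_{x,i}$ is $1$-Lipschitz for the metric $\|p-p'\|+d_H(K,K')$. Consider the inner class together with its negatives. By Lemma 6, its entropy at scales $\eta\ge\gamma/16$ is at most $(C/\eta)^{(k-1)/2}+Ck\log(eD/\gamma)$. Lemma 2 with $\alpha=\gamma/16$ and (4) now give

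$$\frac\gamma4\le\frac C{\sqrt s}\Big(\gamma\,(C/\gamma)^{(k-1)/4}+\sqrt{k\log(eD/\gamma)}\Big).$$

Solving for $s$ proves the bound. Without an attack, only $K=\{0\}$ occurs, so the first term is absent. ∎

**Proof of Theorem 1.** Let $\mathcal Q=\{j\mapsto R_j^*(h):h\in\mathcal H\}$. We first bound $\mathfrak R_t(\mathcal Q)$.

The risk $R_j(w,h)$ is $(D+1)$-Lipschitz in $w$. So there is a net $W\subseteq\mathbb B$ of size at most $(3(D+1)t)^k$ such that $\min_{w\in W}R_j(w,h)$ is always within $1/t$ of $R_j^*(h)$.

Fix a set $I$ of at most $t$ tasks and $\eta\in[2/t,1]$. An $\eta/2$-cover of $\mathcal G$ on $I\times W$ yields an $\eta$-cover of $\mathcal Q$ on $I$. By Lemmas 3 and 7,

$$\log\mathcal N_\infty(\mathcal Q,\eta,I)\le Ck^2\log^2(eDt)\big(1+\mathrm{fat}(\mathcal G,\eta/8)\big)\le\log^3(eDt)\,(C_1/\eta)^{(k-1)/2}$$

for an absolute constant $C_1\ge2$. The last step uses $(k-1)/2\ge5/2$ and absorbs powers of $k$ into $C_1^{(k-1)/2}$.

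Take $\alpha=C_1(\log^3(eDt)/t)^{2/(k-1)}$, which is at least $2/t$. If $\alpha<1$, Lemma 2 and (4) give $\mathfrak R_t(\mathcal Q)\le52\alpha$. If $\alpha\ge1$, this bound is trivial.

Without an attack, the entropy is at most $Ck^3\log^3(eDt)/\eta^2$. Taking $\alpha=2/t$ then gives $\mathfrak R_t(\mathcal Q)\le C\sqrt{k^3\log^5(eDt)/t}$.

Next fix $h\in\mathcal H$. Lemma 5 and the definition of Stage 1 give

$$\mathbb E R_J^*(\hat h)\le\mathbb E\frac1t\sum_{j\in S}R_j^*(\hat h)+2\mathfrak R_t(\mathcal Q)\le\mathbb E\frac1t\sum_{j\in S}R_j^*(h)+\Delta_n+2\mathfrak R_t(\mathcal Q).$$

The last expectation equals $\mathbb E R_J^*(h)$.

Finally, condition on $\hat h$ and $J$. The empirical target risk is Lipschitz in $w$, with a constant whose expectation is at most $D+1$. Take a net at scale $1/((D+1)m)$ and apply Hoeffding's maximal inequality. This gives

$$\mathbb E\sup_{w\in\mathbb B}\big(R_J(w,\hat h)-\hat R_J(w,\hat h)\big)\le C\sqrt{k\log(eDm)/m}.\tag{5}$$

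The expected risk of Stage 2 exceeds $R_J^*(\hat h)$ by at most this amount. ∎

### C.2 Proof of Lemma 1

The number of $u\in\mathbb Z^q$ with $\|u\|^2\le q$ is at most

$$e^q\Big(\sum_{i\in\mathbb Z}e^{-i^2}\Big)^q<5^q.$$

Choose a prime $Q\in(5^q,2\cdot5^q)$. Each such $u\ne0$ is nonzero modulo $Q$, so a uniform $\mathbf g\in\mathbb Z_Q^q$ has $\langle\mathbf g,u\rangle\equiv0$ with probability $1/Q$. By a union bound, some $\mathbf g$ avoids all these events.

Let $\Theta$ be a largest fiber of the map $a\mapsto\langle\mathbf g,a\rangle\bmod Q$ on $[L]^q$. Then $|\Theta|\ge L^q/Q\ge(L/10)^q$. Distinct $a,b\in\Theta$ have $\|a-b\|^2>q$, and hence $4\delta\le\|\theta_a-\theta_b\|^2\le1$. Part (i) follows from the identity

$$\langle w_a,c_b\rangle=r_a-\tfrac12\|\theta_a-\theta_b\|^2 .$$

For (ii), let $s=\sum_an_as_a$ have sup-norm at most $1$. Every coordinate of $s$ has the parity of $s_0=\sum_an_a$. If $s_0=0$, this forces $s=0$.

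Otherwise we may assume $s_0=1$. Then $\tilde s_{i,l}=\sum_{a:a_i=l}n_a$ lies in $\{0,1\}$, and $\sum_l\tilde s_{i,l}=1$. Thus $s=s_b$ for some $b\in[L]^q$, and $b=\sum_an_aa$. Since $\sum_an_a=1$, the vector $b$ lies in the same fiber, so $b\in\Theta$. ∎

### C.3 The lower bound for regression

**Proof of Theorem 2.** At the end we will divide heads by $2$, features by $50$ and labels by $100$. Until then we work with the rescaled loss $10^4\phi(|\hat y-y|/100)$, which equals $(\hat y-y)^2$ whenever $|\hat y-y|\le25$.

*The marginal.* Let $\pi$ be proportional to $\rho$ on $V_{-1}\cup V_0\cup V_1$, with $\kappa=1/(30\sqrt k)$. Choose $\kappa'$ so small that

$$\max_x\pi(x)\le\frac{\delta}{640m}.$$

By (1), $\mathbb E\|Bx\|\le43k$.

For a task $a$ and $x\in V_0$, write $x^\pm=x\pm2\bar s_a$ and $\alpha_\pm=\pi(x^\pm)/\pi(x)$. For each fixed $a$, the triples $\{x^-,x,x^+\}$ partition the support. Moreover,

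$$|\log\alpha_\pm|\le\kappa'+\kappa\|2c_a\|_1\le1/5,$$

so $\alpha_\pm\in[3/4,5/4]$ and $\pi(V_0)\ge2/7$. Fix a finite set $V'\subseteq V_0$ with $\pi(V')\ge1/4$. The hidden signs are indexed by $\Theta\times V'$.

*The labels.* Let $f_a(x)=\langle w_a,Bx\rangle$. On $V_{\pm1}$, task $a$ has $y=f_a(x)$. At $x\in V_0$, abbreviate $r=r_a$ and $\sigma=\sigma_{a,x}$, and define

$$\tau=\frac{\alpha_++\alpha_--1}{2},\qquad\lambda=\frac{1+\alpha_+-\alpha_-}{2}.$$

Both lie in $[1/4,3/4]$. Set $y=f_a(x)+\xi$, where

$$\xi=r\Big(1+\frac\sigma2\Big)\cdot\begin{cases}-\tau/\lambda&\text{with probability }\lambda,\\ \tau/(1-\lambda)&\text{with probability }1-\lambda.\end{cases}$$

Then $\mathbb E\xi=0$ and $|\xi|<7$. Since $\lambda+\tau=\alpha_+$ and $1-\lambda+\tau=\alpha_-$,

$$\mathbb E\big[(|\xi|+r)\mathbf 1_{\xi<0}\big]=r\alpha_++\frac{\sigma\tau r}{2},\qquad \mathbb E\big[(|\xi|+r)\mathbf 1_{\xi>0}\big]=r\alpha_-+\frac{\sigma\tau r}{2}.\tag{6}$$

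*The representations.* For a sign array $\boldsymbol\sigma$, put $h_{\boldsymbol\sigma}=B$ on the support, and

$$h_{\boldsymbol\sigma}(x\pm\bar s_b)=Bx\pm(c_b-\sigma_{b,x}\delta e_k)\qquad(x\in V_0,\ b\in\Theta).$$

Extend by (2), and let $\mathcal H$ consist of all the $h_{\boldsymbol\sigma}$. In the instance $\boldsymbol\sigma$ we take $h^*=h_{\boldsymbol\sigma}$ and $w_a^*=w_a$. An attack moves the features by at most $2$. After rescaling, part (a) follows.

*The risk of an arbitrary predictor.* Fix a task $a$, a triple, and a predictor $g$. Let $z^\pm=x\pm\bar s_a$, and consider the following attack. Move $x^+$ to $z^+$ and $x^-$ to $z^-$. Move $x$ to $z^+$ if $\xi<0$, and to $z^-$ if $\xi>0$.

All labels in the triple lie within $7$ of $f_a(x)$. Clipping $g(z^\pm)$ to that range does not increase the loss under this attack, and makes all errors at most $14$. Write the clipped values as $f_a(x)\pm(r+u_\pm)$, so that $|u_\pm|\le8.5$. The triple then contributes at least $\pi(x)F(u_+,u_-)$ to $R_a(g)$, where

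$$\begin{aligned}F(u_+,u_-)={}&\mathbb E\big[(|\xi|+r+u_+)^2\mathbf 1_{\xi<0}\big]+\alpha_+(r-u_+)^2\\&+\mathbb E\big[(|\xi|+r+u_-)^2\mathbf 1_{\xi>0}\big]+\alpha_-(r-u_-)^2 .\end{aligned}$$

By (6), the linear terms cancel except for those carrying the hidden sign:

$$F(u_+,u_-)=F(0,0)+\sigma\tau r(u_++u_-)+(\lambda+\alpha_+)u_+^2+(1-\lambda+\alpha_-)u_-^2 .\tag{7}$$

*The risk of the benchmark.* Let $g^*=\langle w_a,h_{\boldsymbol\sigma}(\cdot)\rangle$. At $z^\pm$, it differs from its value at $x$ by $\pm(r-\sigma\delta)$, and from its value at $x^\pm$ by $\mp(r+\sigma\delta)$.

At a contact belonging to a task $b\ne a$, it differs from its value at either adjacent center by at most $\langle w_a,c_b\rangle+\delta\le r-\delta$, by Lemma 1(i). By (2), the attack above is therefore optimal against $g^*$.

The triple thus contributes exactly $\pi(x)F(-\sigma\delta,-\sigma\delta)$ to $R_a(g^*)$. By (7),

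$$F(-\sigma\delta,-\sigma\delta)\le F(0,0)-\sigma^2\big(2\tau r\delta-\tfrac72\delta^2\big)\le F(0,0)-\sigma^2\delta/4 .$$

*Averaging.* Drop the nonnegative quadratic terms in (7) and sum over the triples. Every predictor $g$ satisfies

$$R_a(g)-R_a(g^*)\ \ge\ \frac\delta{16}+\sum_{x\in V'}\pi(x)\,\sigma_{a,x}\,\tau r\,(u_++u_-).$$

The coefficient $\tau r(u_++u_-)$ is determined by $a$, $x$ and $g$, and has absolute value at most $20$.

Now take $a=J$ and $g=\hat g$, with uniformly random signs. By $(\ast)$, all but at most $m$ terms of the sum have conditional mean zero. The expected excess is therefore at least

$$\frac\delta{16}-20m\max_x\pi(x)\ge\frac\delta{32}.$$

Some fixed sign array attains at least this average. Rescaling multiplies risks by $10^{-4}$, which proves (b). ∎

**Proof of Corollary 1.** The lower bound is Theorem 2, which holds for every finite $m$.

For the upper bound, take $t=\lceil(A/\varepsilon)^{(k-1)/2}\log^3(e/\varepsilon)\rceil$ for a large absolute constant $A$. Then $\log(ekt)\le Ck\log A\,\log(e/\varepsilon)$. Since $k^{6/(k-1)}$ is bounded, the first term of Theorem 1 is at most

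$$C(\log A)^{6/5}\,\varepsilon/A\le\varepsilon/2.$$

The remaining assertions follow directly from Theorem 1. ∎

**Proof of Corollary 2.** Use the construction above with $m$ large. Let $h'\in\mathcal H$ have the true signs on the selected sources, and the sign $+1$ at all other pairs in $\Theta\times V'$.

The benchmark calculation shows that $R_j(w_j^*,h')=R_j(w_j^*,h^*)$ for $j\in S$, because the signs of other tasks do not affect this risk. The sum in Definition 1 is therefore nonpositive for $h'$, and diversity forces

$$\varepsilon_{S,J}\ge R_J^*(h')-R_J(w_J^*,h^*).$$

The source distributions determine $h'$, so running Stage 2 on $h'$ is a valid learner. By Theorem 2(b) and (5), on some instance the right side has expectation at least

$$c\,t^{-2/(k-1)}-C\sqrt{k\log(ekm)/m}.$$

Choose $m$ so that the second term is at most half the first. ∎

### C.4 The zero-one loss

**Proof of Theorem 3.** Use the layers $V_0$ and $V_1$, with $\kappa=1/4$. Let $e_0\in\mathbb R^d$ be the basis vector of coordinate $0$. Give each $x\in V_0$ a *guard* $x-2e_0$, and each $x\in V_1$ a guard $x+2e_0$, with the same weight $\rho(x)$.

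Let $\pi$ be the normalized weights. Since $\rho(V_1)\le e^{\kappa'}\rho(V_0)$, we have $\pi(V_0)\ge1/5$.

*Ambiguous inputs.* For a task $a$ and $x\in V_0$, put

$$x^+=x+2\bar s_a,\qquad \omega_{a,x}=\tfrac13\min\{\pi(x),\pi(x^+)\},\qquad \mu_{a,x}=\langle w_a,Bx+c_a\rangle .$$

Call $x$ *ambiguous* if $|\mu_{a,x}|<\delta$. We claim that the sum of $\omega_{a,x}$ over ambiguous $x$ is at least $c\delta$. By the product form of $\rho$, it suffices to prove

$$\sum_{p:\ |\langle w_a,p+c_a\rangle|<\delta}\min\{\psi(p),\psi(p+2c_a)\}\ge c\delta .\tag{8}$$

Write $p=(p',p_k)$ and $\psi=\psi'\otimes\psi_k$. Under the shift of $p'$ by $2\theta_a$, the log-likelihood ratio of coordinate $i$ is at most $\theta_{a,i}/2$ in absolute value. By Hoeffding's lemma, that coordinate contributes at most $\theta_{a,i}^2/8$ to the relative entropy. Pinsker's inequality then bounds the total variation distance between $\psi'$ and its shift by $1/4$.

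By (1) and Chebyshev's inequality, $\psi'\{|\langle\theta_a,p'\rangle|>12\}\le32/144<1/4$. Hence

$$\sum_{p':\ |\langle\theta_a,p'\rangle|\le12}\min\{\psi'(p'),\psi'(p'+2\theta_a)\}\ge\tfrac12 .$$

For each such $p'$, the values of $p_k$ allowed in (8) form an interval of length $2\delta$ inside $[-14,14]$. The grid spacing is $\delta/q$, so this interval contains at least $q$ grid points. Every grid point of $[-16,16]$ has $\psi_k$-mass at least $c\delta/q$, and the shift of $p_k$ is at most $2$. This proves (8).

Choose a finite set $V_a'$ of ambiguous inputs with $\sum_{x\in V_a'}\omega_{a,x}\ge c\delta$. These inputs carry the hidden signs of task $a$.

*The labels.* Points of $V_0$ have label $+1$, and points of $V_1$ have label $-1$. Each guard has the label opposite to that of its point. Task $a$ makes one exception for each $x\in V_a'$:

- if $\sigma_{a,x}=-1$, mass $\omega_{a,x}$ at $x$ is relabeled $-1$;
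- if $\sigma_{a,x}=+1$, mass $\omega_{a,x}$ at $x^+$ is relabeled $+1$.

At most a third of the mass at any input is relabeled. All tasks therefore have the same standard Bayes classifier.

*The risk of an arbitrary classifier.* Let $U$ be the mass of $V_0\cup V_1$ that task $a$ does not relabel. A point and its guard can both be moved to their midpoint. Thus every classifier $g$ loses either the guard or the unrelabeled mass at that point, and the guard is at least as heavy. The relabeled mass can be moved to the contact $x+\bar s_a$. Consequently,

$$R_a(g)\ge U+\sum_{x\in V_a'}\omega_{a,x}\,\mathbf 1\big[g(x+\bar s_a)\ne\sigma_{a,x}\big].\tag{9}$$

*The benchmark.* Let $h_{\boldsymbol\sigma}=-e_k$ on $V_0$ and on the balls of its guards. Let $h_{\boldsymbol\sigma}=e_k$ on $V_1$ and on the balls of its guards. At the contacts, put

$$h_{\boldsymbol\sigma}(x+\bar s_b)=Bx+c_b+\sigma_{b,x}\delta e_k\qquad(x\in V_0,\ b\in\Theta).$$

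Extend by (2). This is consistent, because all coefficients in (2) vanish on the face shared with a guard. Let $\mathcal H$ consist of all the $h_{\boldsymbol\sigma}$.

Fix $x\in V_a'$ and consider the score $\langle w_a,h_{\boldsymbol\sigma}(\cdot)\rangle$. By Lemma 1(i):

- at $x+\bar s_a$, it equals $\mu_{a,x}+\sigma_{a,x}\delta$, which has sign $\sigma_{a,x}$;
- at every other contact of $x$, it is at most $\mu_{a,x}-\delta<0$;
- at every other contact of $x^+$, it is at least $\mu_{a,x}+\delta>0$.

By (2), the whole ball of the relabeled point has the new label's sign. The guards are also classified robustly. So this classifier has robust risk at most $U$, and by (9) it is optimal among all classifiers. This proves (a).

Finally, (9) and $(\ast)$ show that under uniformly random signs every learner has expected excess at least $\frac12(c\delta-m\max_x\pi(x))$. Taking $\kappa'$ small enough proves (b). ∎

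**Proof of Theorem 4.** Let $s=\lceil Ck/\varepsilon\rceil$ and $M=3^s$. The learner chooses $S$ uniformly. It finds arbitrary classifiers $g_1,\dots,g_M$ minimizing $\sum_{j\in S}\min_iR_j(g_i)$. It then outputs the one with least empirical robust risk on the target sample.

*A good list exists.* Fix $h\in\mathcal H$. For each task $j$, choose a halfspace classifier $f_j$ on top of $h$ with $R_j(f_j)\le R_j^*(h)+\varepsilon/6$. Let $E_j$ be the set of inputs $x$ for which $f_j$ is constant on $\mathcal A(x)$.

Draw one sample $x_1,\dots,x_s$ from $\pi$, shared by all tasks. For each $j$, label the sample points lying in $E_j$ by that constant value. Apply Lemma 4 to them, with the class of halfspaces on top of $h$, and call the output $f_j'$.

Outside $E_j$, the classifier $f_j$ already has robust loss $1$. So $f_j'$ can do worse than $f_j$ only at inputs $x\in E_j$ where the two differ somewhere on $\mathcal A(x)$. With $N\sim\mathrm{Bin}(s,\pi(E_j))$, Lemma 4 gives

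$$\mathbb E R_j(f_j')-R_j(f_j)\le\pi(E_j)\,\mathbb E\frac{Ck}{N+1}\le\frac{Ck}{s+1}\le\frac\varepsilon6 .$$

Given the sample, $f_j'$ is determined by whether each point is labeled $+1$, labeled $-1$ or omitted. There are therefore at most $M$ distinct outputs. Hence some list of $M$ classifiers has a pool average of $\min_iR_j(g_i)$ at most $\frac1T\sum_jR_j^*(h)+\varepsilon/3$.

*Lists generalize across tasks.* At a fixed input $x$, the conditional robust loss of a classifier, as a function of $j$, is one of

$$P_j(y=1\mid x),\qquad P_j(y=-1\mid x),\qquad 1.$$

Moving the supremum inside the integral over $x$ shows that the class $\{j\mapsto R_j(g)\}$ has Rademacher complexity at most $C/\sqrt t$.

By contraction and the identity $\min\{u,v\}=(u+v-|u-v|)/2$, Rademacher complexity is subadditive under pointwise minima. Lemma 5 thus bounds the cost of choosing the list on the sources by $CM/\sqrt t$. Choosing from the list with the target sample costs at most $C\sqrt{\log M/m}$. Under the stated conditions on $t$ and $m$, each of these is at most $\varepsilon/3$. ∎
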